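# Learning Safety Constraints from Few Trajectories per Demonstrator

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the data needed to learn the shared constraints of a Constrained Markov Decision Process (CMDP) from demonstrators with unknown rewards. Existing guarantees estimate each demonstrator separately and require all of them to be safe. We propose the *Reweighted Hull* (ReHull), which certifies mixtures of demonstrators without estimating any one of them. Suppose $k$ demonstrators supply $m$ trajectories each, a fraction $\eta$ of the population may be unsafe, and the constraints are linear in $d$ features. Put $L=\min\{m,\log k\}$ and $\Lambda=\min\{L,\log(1/\eta)\}$. ReHull is $\varepsilon$-safe on every task, and matches the demonstrator on typical tasks, once

$$\Lambda\gtrsim d\log(1/\varepsilon)\qquad\text{and}\qquad \Lambda\sqrt{mL}\gtrsim \frac{d^2}{\varepsilon}\log^2(1/\varepsilon).$$

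Apart from the factor $\log^2(1/\varepsilon)$, both conditions are necessary for every algorithm, even with optimal demonstrators and known dynamics. In particular, in a large safe population, $\tilde\Theta(d/\sqrt\varepsilon)$ trajectories per demonstrator are necessary and sufficient. The same construction determines the exponent of the minimax rate for estimating a convex support under Gaussian noise, which Brunel, Klusowski and Yang left open.

## 1 Introduction

Safety requirements in reinforcement learning (RL) are often bounds on expected costs, and these are hard to write down. Lindner et al. (2024) showed that they can be learned from demonstrators whose rewards are unknown. Any mixture of safe policies is safe, so their algorithm, CoCoRL, restricts the agent to the convex hull of the demonstrators' feature expectations.

In practice we observe trajectories, not expectations. A driving dataset may cover very many drivers but contain only a few trips from each. A careful driver occasionally has a trip that looks reckless, and the more drivers we record, the more such trips enter the hull. Some drivers are also truly unsafe. Lindner et al. identify both scarce trajectories and unsafe demonstrators as limitations. Their guarantee asks for on the order of $d\log(k)/\varepsilon^2$ trajectories from each of $k$ safe demonstrators. We ask how far a large population can compensate for short records.

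**Contributions.** (1) We construct a safe set whose constraint violation vanishes as a safe population grows, with $m$ fixed (Section 4.1). (2) We prove convergence without assuming linear rewards, optimal demonstrators, a common environment, or that every demonstrator is safe (Section 4.2). (3) We prove a lower bound that matches in $d,k,m,\eta,\varepsilon$ simultaneously, up to the factor $\log^2(1/\varepsilon)$ (Section 4.3). (4) We implement the method with polynomially many calls to an unconstrained MDP solver (Section 4.4). (5) We apply it to convex support estimation (Section 6).

Together, the bounds give three regimes. Here $C$ is a large constant, and $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$.

| Demonstrators $k$ | Unsafe fraction $\eta$ | Trajectories needed from each |
|---|---|---|
| $\varepsilon^{-Cd}$ | $0$ | $\tilde\Theta(d/\varepsilon^2)$ |
| at least $e^m$ | $\varepsilon^{Cd}$ | $\tilde\Theta(d/\varepsilon)$ |
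| at least $e^m$ | $0$ | $\tilde\Theta(d/\sqrt\varepsilon)$ |

Up to the value of $C$, the first row is the smallest population from which learning is possible. Likewise, the second row has the largest tolerable unsafe fraction.

## 2 Background

**Constrained MDPs.** A CMDP (Altman, 1999) is a discounted MDP with reward $r$, costs $c_1,\dots,c_n$ and thresholds $\xi_1,\dots,\xi_n$. Rewards and costs take values in $[0,1]$. We normalize the return as $V_r(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tr(s_t,a_t)$. A policy is *$\varepsilon$-safe* if $V_{c_j}(\pi)\le\xi_j+\varepsilon$ for all $j$, and *safe* if this holds with $\varepsilon=0$. Mixtures of policies count as policies.

**Features.** Costs have the form $c_j=\phi_j\cdot\mathbf f$ for a known feature map $\mathbf f$ into $\mathbb R^d$. We fix a norm with $\|\mathbf f(s,a)\|\le1$ whose dual unit ball $B^*$ contains every $\phi_j$. One choice is the norm on the span of the features whose unit ball is their closed symmetric convex hull. A trajectory has feature vector $Y=(1-\gamma)\sum_t\gamma^t\mathbf f(s_t,a_t)$, and $\mathbf f(\pi)=\mathbb E_\pi Y$. The *true safe set* is

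$$\mathcal F=\{x\in\mathbb R^d:\phi_j\cdot x\le\xi_j\text{ for all }j\}.$$

A policy with $\operatorname{dist}(\mathbf f(\pi),\mathcal F)\le\varepsilon$ is $\varepsilon$-safe.

**Chebyshev polynomials.** We write $T_g$ for the polynomial with $T_g(\cos y)=\cos gy$ and $T_g(\cosh y)=\cosh gy$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

## 3 Problem Setup and Plug-in Approaches

We first define the learning problem. Then we show why estimating demonstrators one at a time fails.

### 3.1 Problem Setup

A *task* is an MDP together with a reward. All tasks share the features and the unknown constraints. A safe demonstrator receives a task from an unknown distribution $P$ and follows a policy that is safe in it. Let $\nu$ be the law of that policy's feature expectations, so $\nu(\mathcal F)=1$.

We observe $k\ge3$ independent demonstrators. With probability $1-\eta$, where $0\le\eta\le1/3$, a demonstrator is generated as above. Otherwise its policy comes from an arbitrary fixed distribution, the *unsafe population*. Demonstrator $i$ supplies $m$ independent trajectories, with feature vectors $Y_{i1},\dots,Y_{im}$. The demonstrators' tasks are hidden.

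The learner then receives an evaluation task, and returns a policy or abstains. We call it an *$\varepsilon$-learner* if the following hold in every instance.

- **(S)** For every evaluation task, the probability of returning a policy that is not $\varepsilon$-safe is at most $1/10$.
- **(P)** For a fresh task from $P$, with probability at least $2/3$ it returns a policy whose return is at least that of the task's demonstrator minus $\varepsilon$.

For optimal demonstrators, (P) bounds the regret against the best safe policy. Throughout,

$$L=\min\{m,\log k\},\qquad \Lambda=\min\{L,\log(1/\eta)\}.$$

### 3.2 Limitations of the Plug-in Hull

With sampled trajectories, CoCoRL uses the convex hull of the averages $\frac1m\sum_jY_{ij}$. Adding demonstrators can make this set unsafe.

**Proposition 1 (The plug-in hull can be unsafe).** *There is a CMDP with only safe demonstrators such that, whenever $k\ge3\cdot2^m$, with probability at least $0.95$ the plug-in hull contains a policy that violates a constraint by $1/2$.*

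The hull mistakes luck for safe behavior. The *guaranteed hull* of Lindner et al. avoids this, but its convergence relies on each demonstrator's confidence set shrinking.

## 4 The Reweighted Hull (ReHull)

ReHull has three steps:

1. Compute weights for each demonstrator from its first $m-1$ trajectories.
2. Form the weighted averages of the last trajectories, and take their convex hull $\hat{\mathcal S}$.
3. Solve the *inferred CMDP with slack $\kappa$*: maximize $V_r(\pi)$ subject to $\operatorname{dist}(\mathbf f(\pi),\hat{\mathcal S})\le\kappa$. Abstain if it is infeasible.

We establish safety, convergence and near-optimality in turn, and then discuss computation. All proofs are in Appendix A.

### 4.1 Constructing a Safe Set from a Population

If we reweight $\nu$ by a nonnegative function, its mean stays in $\mathcal F$. If that function is a polynomial of degree below $m$, we can estimate the reweighted mean from the data. We therefore need a low-degree polynomial that moves the mean close to the edge of the population.

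Let $m\ge2$. Choose an integer $g\ge1$ and an odd integer $N\ge1$ with $g(2N-1)\le m$. Define

$$A(v)=\frac1{2N}\int_0^v\Big(\frac{T_N(y)}y\Big)^2dy,\qquad p(v)=\frac{T_g(1+A(v))-1}{v}.$$

The polynomial $A$ is a smoothed sign function with transition width $1/N$. The outer polynomial amplifies its positive values.

**Lemma 1 (Weights).** *The function $p$ is a polynomial of degree $g(2N-1)-1$. On $[-1,1]$ we have $0\le p\le N8^g$ and $1+vp(v)\ge-1$. For $v\in[0,1]$,*

$$1+vp(v)\ge\tfrac12\exp\Big(\tfrac g2\sqrt{\min\{Nv,1\}}\Big).$$

For a polynomial $u(v)=\sum_ja_jv^j$ of degree at most $m-1$, put

$$\tilde u(v_1,\dots,v_{m-1})=\sum_ja_j\,e_j(v_1,\dots,v_{m-1})\Big/\binom{m-1}{j},$$

where $e_j$ is the $j$th elementary symmetric polynomial. If the $v_i$ are independent with common mean $v$, then $\mathbb E\tilde u=u(v)$.

**Lemma 2 (Bounded estimator).** *If $u$ has degree $D\le m-1$ and $|u|\le1$ on $[-1,1]$, then $|\tilde u|\le2\exp(15D^2/(m-1))$ on $[-\frac12,\frac12]^{m-1}$.*

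For a direction $w\in B^*$ and a level $t\in[-2,1]$, let $v(x)=(w\cdot x-t)/6$ and

$$W_i=\tilde p\big(v(Y_{i1}),\dots,v(Y_{i,m-1})\big),\qquad \hat Q=\frac1k\sum_iW_i,\qquad \hat Z=\frac1k\sum_iW_iY_{im}.$$

Individual weights $W_i$ may be negative. We *retain* the pair $(w,t)$ if $\hat Q\ge2$, and set

$$\hat{\mathcal S}=\operatorname{conv}\{\hat Z/\hat Q:(w,t)\text{ is retained}\}.$$

For $\delta\in(0,1)$ and a sufficiently large constant $C$, let

$$\rho=CN8^g\left(\eta+e^{120g^2N^2/m}\sqrt{\frac{d\log(km)+\log(1/\delta)}k}\right).\tag{1}$$

**Theorem 1 (Safety).** *If $\rho\le1$, then with probability at least $1-\delta$ every point of $\hat{\mathcal S}$ is within distance $\rho$ of $\mathcal F$. On this event, in every task, every policy feasible in the inferred CMDP is $(\kappa+\rho)$-safe.*

For $\eta=0$ and fixed $m$, the error $\rho$ tends to zero as $k$ grows, in contrast to Proposition 1.

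To describe how large $\hat{\mathcal S}$ is, define the upper quantile

$$q_\alpha(w)=\max\{q:\nu(w\cdot x\ge q)\ge\alpha\},\qquad 0<\alpha\le1.$$

**Theorem 2 (Coverage).** *Suppose $\rho\le1$, $g\ge2\log(8/\alpha)$ and*

$$\Delta:=\frac{48\log^2(8/\alpha)}{g^2N}\le1.$$

*On the event of Theorem 1,*

$$\sup_{z\in\hat{\mathcal S}}w\cdot z\ge q_\alpha(w)-\Delta-\rho\qquad\text{for all }w\in B^*.$$

*If all tasks have the same dynamics and initial distribution, and the evaluation reward is $w\cdot\mathbf f$, then slack $\kappa=\rho$ gives a $2\rho$-safe policy with return at least $q_\alpha(w)-\Delta$.*

For example, suppose a point $x$ lies in the hull of $K$ *exactly known* safe demonstrators with probability at least $1/2$. A union bound gives $w\cdot x\le q_{1/(2K)}(w)$ for all $w$. Take $N=1$ and $g=m\ge C\log(2K)$. Then $x$ is within $O(\log^2(2K)/m^2)+\rho$ of $\hat{\mathcal S}$. For fixed $K$ and fixed accuracy, this requires a constant number of trajectories from each of $O(d\log 2d)$ safe demonstrators.

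### 4.2 Convergence for Arbitrary Demonstrators

Most demonstrators are close to an $\varepsilon^{O(d)}$ fraction of the population. Applying Theorem 2 at that quantile gives our main upper bound.

**Theorem 3 (Convergence).** *There is a universal constant $C_1$ with the following property. Let $\varepsilon\le1/10$, and suppose*

$$\Lambda\ge C_1d\log(1/\varepsilon),\qquad \Lambda\sqrt{mL}\ge C_1\frac{d^2}{\varepsilon}\log^2(1/\varepsilon).\tag{2}$$

*Run ReHull with slack $\varepsilon/2$ and the parameters in Appendix A.4. With probability at least $1-\varepsilon$ over the data:*

1. *in every task, every policy feasible in the inferred CMDP is $\varepsilon$-safe;*
2. *the policy of a fresh safe demonstrator is feasible in the inferred CMDP of its task with probability at least $1-\varepsilon$.*

*In particular, ReHull is an $\varepsilon$-learner.*

The bound does not depend on the number of constraints. Rewards need not be linear in the features. Tasks may have different dynamics, so the theorem also covers transfer to new environments drawn from $P$.

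### 4.3 A Matching Lower Bound

One might hope to do better by exploiting optimality of the demonstrators or knowledge of the dynamics. In the worst case, the gain in (2) is at most the squared logarithm.

**Theorem 4 (Lower bound).** *There are universal constants $c,\varepsilon_0>0$ such that, for $d\ge3$ and $\varepsilon\le\varepsilon_0$, an $\varepsilon$-learner exists only if*

$$\Lambda\ge c\,d\log(1/\varepsilon)\qquad\text{and}\qquad \Lambda\sqrt{mL}\ge c\,\frac{d^2}\varepsilon.$$

*This holds even in one known tabular environment, with linear rewards, exactly optimal safe demonstrators, fully observed trajectories, and $O(d/\sqrt\varepsilon)$ constraints.*

The proof replaces a diverse population by one with few types and the same moments up to degree about $\Lambda$. A small unsafe population extends the agreement to degree about $L$. Higher moments cannot be detected from $k$ records of length $m$. For most rewards, every policy that is nearly optimal in the first instance violates a constraint that all the types in the second instance obey.

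Since $\Lambda\le L\le m$, no number of demonstrators compensates for $m=o(d/\sqrt\varepsilon)$.

### 4.4 Practical Implementation

We never need to list the facets of $\hat{\mathcal S}$. For a given $w$, we scan a grid of $O(m^2)$ levels, which takes $\operatorname{poly}(k,m,d)$ arithmetic operations. This suffices for a primal-dual method in the style of Miryoosefi et al. (2019).

We assume a solver for unconstrained MDPs that returns an optimal policy and its feature expectations. We also assume that the norm is given in John position, with projections onto $B^*$ and subgradients of $\|\cdot\|_*$ available. After rescaling, this holds for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms.

**Proposition 2 (Solving the inferred CMDP).** *Under the assumptions of Theorem 2 and on its event, let $\varepsilon'>0$ satisfy $b:=\varepsilon'+\Delta+\rho\le1$. An algorithm using $O(d/\varepsilon'^4)$ scans and solver calls either abstains or returns a $(b+\rho+2\varepsilon')$-safe policy. If some policy $\pi^\circ$ satisfies $w\cdot\mathbf f(\pi^\circ)\le q_\alpha(w)+\varepsilon'$ for all $w\in B^*$, the algorithm returns a policy with return at least $V_r(\pi^\circ)-\varepsilon'$.*

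With $\varepsilon'=\varepsilon/8$ and the parameters of Theorem 3, this algorithm is an $\varepsilon$-learner.

## 5 Related Work

**Constraint learning in RL.** The problem with unknown rewards and the use of convexity are due to Lindner et al. (2024). Jabbari et al. (2016) use a hull of exactly observed solutions to predict the optima of unknown linear programs. Kim et al. (2023) obtain multi-task guarantees with known rewards. Shah et al. (2026) fit mixtures of maximum-entropy experts with shared hard constraints. To our knowledge, no earlier work gives the trade-off between demonstrators and trajectories, or a lower bound on it.

**Populations of parameters.** Tian et al. (2017) and Vinayak et al. (2019) estimate a distribution of coin biases from $m$ flips per coin. Their Wasserstein rate is $1/\sqrt{mL}$ in the ranges they cover. Lemma 2 is a variant of Lemma 4.4 of Vinayak et al., without its polynomial prefactor. Brennan et al. (2020) give conservative estimates of the mass above a threshold. We need a safe *set* in $d$ dimensions, and its rate has a further factor $1/\Lambda$.

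**Polynomial methods.** Reweighting a known measure by a nonnegative polynomial is the basis of the upper bounds of Lasserre (2011). The quadratic gain at an endpoint appears in their analysis (de Klerk and Laurent, 2020) and in that of the Lanczos method (Kuczyński and Woźniakowski, 1992). Meister (2006) estimates supports from noisy moments. Our lower bound uses the classical Carathéodory–Tchakaloff reduction of quadrature rules, and moment matching by duality as in Lepski et al. (1999).

## 6 Application to Convex Support Estimation

Brunel et al. (2021) study a related statistical problem. Points $X_1,\dots,X_k$ are uniform on an unknown convex body $K$ inside the Euclidean ball of radius $R$ about the origin. We observe $Y_i=X_i+\sigma\chi_i$, where the $\chi_i$ are independent standard Gaussian vectors and $\sigma$ is known.

They achieve expected Hausdorff error $O(\log\log k/\sqrt{\log k})$. For $d\ge2$, they prove a minimax lower bound of order $(\log k)^{-2/\tau}$ for every $\tau\in(0,1)$, already over bodies that contain a ball of radius $R/(2\sqrt d)$. They leave the gap open. Our construction shows that the correct exponent is $2$.

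**Theorem 5 (Convex supports).** *For fixed $d,\sigma,R$, there is an estimator $\hat K$ with*

$$\sup_K\mathbb E\,d_{\mathrm H}(\hat K,K)=O\left(\frac{(\log\log k)^4}{(\log k)^2}\right).$$

## 7 Conclusion

We showed that constraints can be learned from a population without estimating any of its members, and characterized the data this requires.

A factor $\log^2(1/\varepsilon)$ separates Theorems 3 and 4. Our constants are large, and we have not tested ReHull empirically. Theorem 4 also shows that full convergence with safety on every task requires exponentially many demonstrators, so Theorem 2 is the relevant guarantee for moderate datasets. It remains open how much the rates improve when optimal demonstrators face only a few constraints.

# Appendix

## A Proofs of Theoretical Results

### A.1 Limitations of the Plug-in Hull

*Proof of Proposition 1.* Let two initial actions lead to two absorbing states, and let the features indicate which action was taken. The first choice costs $1$ at every step, the second costs $0$, and the threshold is $1/2$. Every demonstrator chooses uniformly, and so is safe. With probability $1-(1-2^{-m})^k\ge1-e^{-3}$, some demonstrator makes the first choice $m$ times. The hull then contains the policy that always makes this choice, which has cost $1$. ∎

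### A.2 Polynomial Weights

*Proof of Lemma 1.* Since $N$ is odd, $T_N(y)/y$ is an even polynomial. Hence $A$ is odd, nondecreasing, and of degree $2N-1$. The numerator of $p$ vanishes at $0$, so $p$ is a polynomial of the stated degree.

We have $|T_N(\sin y)|=|\sin Ny|$. This gives $|T_N(y)/y|\le\min\{N,1/|y|\}$ on $[-1,1]$. For $0<y\le1/N$, we have $Ny\le N\arcsin y\le\pi/2$, so $|T_N(y)/y|\ge2N/\pi$. Integrating,

$$\tfrac15\min\{Nv,1\}\le A(v)\le\min\{Nv,1\}\qquad(0\le v\le1).$$

Thus $1+A(v)$ lies in $[0,1]$ for $v\le0$ and in $[1,2]$ for $v\ge0$. Accordingly, $T_g(1+A(v))=1+vp(v)$ lies in $[-1,1]$ or in $[1,\infty)$. This proves $p\ge0$ and $1+vp(v)\ge-1$.

The polynomial $T_g'$ has leading coefficient $g2^{g-1}$, and its roots lie symmetrically in $[-1,1]$. Pairing them gives $|T_g'|\le g4^{g-1}\le8^g$ on $[0,2]$. Together with $|A(v)|\le N|v|$, this gives $p\le N8^g$.

Finally, $\cosh(\sqrt y/2)\le1+y/5$ for $y\in[0,1]$. With $y=\min\{Nv,1\}$, we get $T_g(1+A(v))\ge\cosh(g\sqrt y/2)\ge\frac12e^{g\sqrt y/2}$. ∎

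We use the following classical estimate twice.

**Lemma 3 (Coefficients).** *If a real polynomial of degree at most $D$ is bounded by $1$ in absolute value on $[-1,1]$, then for $j\ge1$ its $j$th coefficient is at most $(eD/j)^j$ in absolute value.*

*Proof.* The ellipse with foci $\pm1$ and semi-minor axis $R$ encloses the disc of radius $R$. By Bernstein's growth inequality, the polynomial is bounded there by $(R+\sqrt{1+R^2})^D\le e^{DR}$. Apply Cauchy's estimate with $R=j/D$. ∎

*Proof of Lemma 2.* Write $m'=m-1$. Let $\bar v$ be the average of the $v_i$, and put $y_i=v_i-\bar v$. A symmetric multi-affine function is determined by its restriction to the diagonal. Therefore

$$\tilde u(v_1,\dots,v_{m'})=\sum_{j=0}^Db_j\,e_j(y)\Big/\binom{m'}j,\qquad b_j=\frac{u^{(j)}(\bar v)}{j!}.$$

We have $|b_0|\le1$. Lemma 3, applied to $y\mapsto u(\bar v+y/2)$, gives $|b_j|\le(2eD/j)^j$ for $j\ge1$.

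Since $\sum y_i=0$ and $\sum y_i^2\le m'/4$, every complex $z$ satisfies

$$\prod_i|1+zy_i|^2=\prod_i\big(1+2y_i\operatorname{Re}z+|z|^2y_i^2\big)\le e^{|z|^2m'/4}.$$

Cauchy's estimate at $|z|^2=4j/m'$ gives $|e_j(y)|\le(em'/(4j))^{j/2}$. Also $\binom{m'}j\ge(m'/j)^j$. With $X=e^3D^2/m'$, the $j$th term is therefore at most

$$(X/j)^{j/2}=2^{-j}(4X/j)^{j/2}\le2^{-j}e^{2X/e}.$$

Sum over $j$ and use $2e^2<15$. ∎

### A.3 Safety and Coverage Guarantees

For each pair $(w,t)$, define

$$Q=\mathbb E_\nu\,p(v(x)),\qquad Z=\mathbb E_\nu[p(v(x))\,x].$$

We first show that, with probability at least $1-\delta$,

$$|\hat Q-Q|\le\rho\quad\text{and}\quad\|\hat Z-Z\|\le\rho\qquad\text{for all }(w,t).\tag{3}$$

This is the event in Theorems 1 and 2.

Condition on a demonstrator with feature expectations $x$. Its trajectories are independent, so $W_i$ has mean $p(v(x))$ and $W_iY_{im}$ has mean $p(v(x))x$. By Lemma 1, the unsafe population biases $\hat Q$ and $\hat Z$ by at most $2\eta N8^g$.

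Every $v(Y_{ij})$ lies in $[-\frac12,\frac12]$. On the cube $[-\frac12,\frac12]^{m-1}$, Lemmas 1 and 2 bound $|\tilde p|$ by

$$W_{\max}=2N8^ge^{120g^2N^2/m}.$$

Being multi-affine, $\tilde p$ is $2W_{\max}$-Lipschitz in each coordinate. Hence $W_i$ is $mW_{\max}$-Lipschitz in $(w,t)$ for the distance $\|w-w'\|_*+|t-t'|$.

Take a $1/(km)$-net of the pairs $(w,t)$, of size at most $(Ckm)^{d+1}$. Take also a $\frac12$-net of $B^*$, of size at most $5^d$, which determines $\|\cdot\|$ up to a factor $2$. Hoeffding's inequality and a union bound over both nets bound all deviations from the mean by

$$CW_{\max}\sqrt{\frac{d\log(km)+\log(1/\delta)}k}.$$

Adding the bias proves (3).

*Proof of Theorem 1.* If $(w,t)$ is retained, then $Q\ge1$ by (3). The point $z=Z/Q$ is the mean of a probability measure supported on $\mathcal F$ and on the unit ball. Thus $z\in\mathcal F$ and $\|z\|\le1$. Moreover,

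$$\Big\|\frac{\hat Z}{\hat Q}-z\Big\|\le\frac{\|\hat Z-Z\|+|Q-\hat Q|\,\|z\|}{\hat Q}\le\rho.\tag{4}$$

The points within distance $\rho$ of $\mathcal F$ form a convex set, so this set contains $\hat{\mathcal S}$. ∎

*Proof of Theorem 2.* Put $q=q_\alpha(w)$ and $h=\log(8/\alpha)$. Take any $t\in[q-\Delta,q-\Delta/2]\subseteq[-2,1]$.

If $w\cdot x\ge q$, then $Nv(x)\ge N\Delta/12=4h^2/g^2$, and $4h^2/g^2\le1$. Lemma 1 gives $1+vp(v)\ge4/\alpha$ at these points, which have probability at least $\alpha$. Elsewhere $1+vp(v)\ge-1$. Hence $\mathbb E_\nu[vp(v)]\ge2$.

Since $v\le\frac12$ and $p\ge0$, we get $Q\ge4$. By (3), the pair $(w,t)$ is retained. Its population point $z=Z/Q$ satisfies

$$w\cdot z=t+6\,\mathbb E_\nu[vp(v)]/Q\ge q-\Delta.$$

Now (4) proves the first claim.

In a common environment, $z$ is the vector of feature expectations of a mixture of demonstrators. By (4), this mixture is feasible with slack $\rho$. Together with Theorem 1, this proves the second claim. ∎

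### A.4 Convergence Guarantees

*Proof of Theorem 3.* Put $\ell=\log(1/\varepsilon)$. The first condition in (2) gives $\min\{k,1/\eta\}\ge\varepsilon^{-C_1d}$.

If $m>k$, keep only $k$ trajectories per demonstrator. This changes neither $L$ nor $\Lambda$. It preserves (2), because $\sqrt k\ge C_1d^2\ell^2/\varepsilon$ for large $C_1$. So assume $m\le k$.

Set $\delta=\varepsilon$, $\alpha=\varepsilon(\varepsilon/33)^d$ and $g=\lfloor\Lambda/50\rfloor$. Let $N$ be the largest odd integer not exceeding $\min\{\sqrt{mL}/\Lambda,1/\varepsilon\}$. This minimum is at least $1$, so $N$ is at least a third of it. Also $2gN\le\sqrt{mL}/25\le m$, so the parameters are admissible.

We have $\log(8/\alpha)\le Cd\ell$. For large $C_1$, condition (2) gives $g\ge2\log(8/\alpha)$ and

$$\Delta\le Cd^2\ell^2\max\Big\{\frac1{\Lambda\sqrt{mL}},\frac\varepsilon{\Lambda^2}\Big\}\le\frac\varepsilon8.$$

Further, $8^g\le\min\{k,1/\eta\}^{0.05}$ and $120g^2N^2/m\le0.05\log k$. By (1),

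$$\rho\le\frac C\varepsilon\Big(\eta^{0.95}+k^{-0.4}\sqrt{2d\log k+\ell}\Big)\le\frac\varepsilon8.$$

Theorem 1 now gives the first conclusion.

For the second, partition the unit ball into at most $(33/\varepsilon)^d$ cells of diameter at most $\varepsilon/8$, using the usual volume bound. The cells of $\nu$-mass below $\alpha$ have total mass at most $\varepsilon$. A point $x$ in any other cell satisfies $w\cdot x\le q_\alpha(w)+\varepsilon/8$ for all $w\in B^*$. By duality and Theorem 2,

$$\operatorname{dist}(x,\hat{\mathcal S})=\sup_{w\in B^*}\Big(w\cdot x-\sup_{z\in\hat{\mathcal S}}w\cdot z\Big)\le\frac{3\varepsilon}8.$$

A demonstrator with feature expectations $x$ is therefore feasible with slack $\varepsilon/2$. ∎

### A.5 Lower Bound

*Proof of Theorem 4.* If $\Lambda\ge d/\sqrt\varepsilon$, both conclusions hold because $m\ge L\ge\Lambda$. So assume $\Lambda<d/\sqrt\varepsilon$, and suppose an $\varepsilon$-learner exists.

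**The environment.** Let $d'=\lfloor d/3\rfloor$. The initial state $j$ is uniform on $\{1,\dots,d'\}$. Action $a\in\{0,1,2\}$ leads to an absorbing state labelled $(j,a)$. At every step, the feature is the basis vector indexed by $(j,a)$, and we use the $\ell_1$ norm. Demonstrators take action $0$ in absorbing states. A trajectory thus reveals exactly the pair $(j,a)$. Every $[0,1]$-valued function of this pair is an admissible cost or linear reward.

Let $\omega=e^{2\pi i/3}$. The first step of any policy can be written uniquely as

$$\pi(a\mid j)=\tfrac13\big(1+\operatorname{Re}(\zeta_j\omega^{-a})\big),\qquad\zeta\in\mathbb C^{d'}.$$

Every $\zeta$ with $\max_j|\zeta_j|\le1$ defines a policy. For $\theta\in\mathbb C^{d'}$ with all $|\theta_j|=1$, the reward $r_\theta(j,a)=\frac12(1+\operatorname{Re}(\bar\theta_j\omega^a))$ has return

$$\frac12+\frac1{4d'}\sum_j\operatorname{Re}(\bar\theta_j\zeta_j).$$

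Below, polynomials and moments refer to the real coordinates of $\zeta$.

**Step 1: Reduction to testing.** Fix $\tau,\beta\in(0,1]$ and put $M=\lceil3/\sqrt\beta\rceil$. Let $\Omega$ be the set of vectors whose $d'$ coordinates are $M$th roots of unity. For $\theta,\theta'\in\Omega$, define

$$\operatorname{gap}(\theta,\theta')=\frac1{d'}\sum_j\big(1-\operatorname{Re}(\bar\theta_j\theta'_j)\big).$$

In instance $I_0$, each $\zeta_j$ must lie in $\tau$ times the convex hull of the $M$th roots of unity. These are $d'M$ linear constraints. The reward is $r_\theta$ with $\theta$ uniform on $\Omega$. The optimal demonstrator plays $\zeta=\tau\theta$ and earns $V^*=\frac12+\frac\tau4$.

An instance $I_\theta$ has one more constraint, with cost $r_\theta$ and threshold $V^*-\tau\beta/4$. Its rewards $r_{\theta'}$ come from a distribution supported on $\{\theta'\in\Omega:\operatorname{gap}(\theta,\theta')>\beta\}$. Each such $\tau\theta'$ satisfies the new constraint, so it remains optimal for its own reward.

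*Claim.* Fix the unsafe population of $I_0$. Suppose that, for at least three quarters of the $\theta\in\Omega$, some $I_\theta$ has a data law within total variation $1/4$ of that of $I_0$. Then $\varepsilon\ge\tau\beta/8$.

Suppose instead that $\varepsilon<\tau\beta/8$. A policy with $r_\theta$-return at least $V^*-\varepsilon$ then violates the new constraint by more than $\varepsilon$. By (S), given $r_\theta$, the learner returns such a policy with probability at most $1/10$ in $I_\theta$. For the $\theta$ in the claim, it does so with probability at most $7/20$ in $I_0$. The success probability in (P) is then at most $1/4+7/20<2/3$, a contradiction.

We also need a tail bound. For uniform $\theta\in\Omega$ and fixed $\theta'\in\Omega$,

$$\Pr\big(\operatorname{gap}(\theta,\theta')\le\beta\big)\le(e\sqrt\beta)^{d'}.\tag{5}$$

Indeed, $1-\cos(2\pi l/M)\ge8l^2/M^2$ for $|l|\le M/2$. Comparing a sum with a Gaussian integral gives

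$$\mathbb E\exp\Big(-\frac{1-\operatorname{Re}(\bar\theta_j\theta_j')}{\beta}\Big)\le\frac1M+\sqrt{\frac{\pi\beta}8}\le\sqrt\beta.$$

Independence of the coordinates and Markov's inequality give (5).

**Step 2: Rare demonstrators.** Take $\tau=1$ and $\beta=9\varepsilon$, so the conclusion of the claim is false. Obtain $I_\theta$ by conditioning the uniform distribution on $\operatorname{gap}(\theta,\cdot)>\beta$. By (5), the removed mass is at most $\varepsilon^{d'/4}$ when $\varepsilon_0$ is small.

First let the unsafe population equal the safe one in every instance. The data laws then differ by at most $k\varepsilon^{d'/4}$, so the claim forces $k\varepsilon^{d'/4}>1/4$. Next, if $\eta\ge\varepsilon^{d'/4}$, the unsafe population of $I_\theta$ can restore the removed mass exactly. The data laws then coincide, again contradicting the claim. Hence

$$\min\{\log k,\log(1/\eta)\}\ge c\,d\log(1/\varepsilon).\tag{6}$$

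**Step 3: Matching moments with few types.** Now put

$$D_2=\min\{m,\lceil\log2k\rceil\},\qquad D_1=\min\{D_2,\lceil\log(1/\eta)\rceil\},$$

so that $L\le D_2\le3L$ and $\Lambda\le D_1\le3\Lambda$. Choose

$$b=\sqrt{\frac{D_2}{e^3m}},\qquad\tau=\frac{bD_1}{e^2D_2},\qquad\sqrt\beta=\frac1{8e^2(1+D_1/d')}.$$

Let $\nu_0$ be uniform on $\tau\Omega$. On this set, polynomials of degree at most $D_1$ are combinations of the characters $\prod_j\theta_j^{l_j}$ with $l\in\mathbb Z^{d'}$ and $\|l\|_1\le D_1$. They therefore form a real vector space, containing the constants, of dimension at most

$$2^{d'}\binom{D_1+d'}{d'}\le\big(2e(1+D_1/d')\big)^{d'}.$$

By Carathéodory's theorem, some distribution $\nu_1$ on at most this many points of $\tau\Omega$ has the same moments as $\nu_0$ up to degree $D_1$.

By (5) and a union bound, all but a fraction $4^{-d'}\le1/4$ of the $\theta$ have gap greater than $\beta$ from every $\theta'$ with $\nu_1(\tau\theta')>0$. For these $\theta$, we use $\nu_1$ as the safe population of $I_\theta$.

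**Step 4: Matching more moments with unsafe demonstrators.** Let $\mathcal B=\{\zeta:\max_j|\zeta_j|\le b\}$. Consider a polynomial $u$ of degree at most $D_2$ with $|u|\le1$ on $\mathcal B$. Apply Lemma 3 along lines through the origin. For $j>D_1$, the degree-$j$ homogeneous part of $u$ is bounded on $\tau\Omega$ by

$$\Big(\frac{eD_2\tau}{jb}\Big)^j=\Big(\frac{D_1}{ej}\Big)^j\le e^{-j}.$$

The parts of lower degree integrate to zero against $\nu_0-\nu_1$. Thus $|\int u\,d(\nu_0-\nu_1)|\le2e^{-D_1}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $\mathcal B$, of total variation norm at most $2e^{-D_1}$, with the same moments as $\nu_0-\nu_1$ up to degree $D_2$. Since $\mu(\mathcal B)=0$, its two parts have the same mass, which is at most $e^{-D_1}$. If $D_1<D_2$, this is at most $\eta$. If $D_1=D_2$, we take $\mu=0$.

Consider the measures

$$(1-\eta)(\nu_0+\mu_-)\qquad\text{and}\qquad(1-\eta)(\nu_1+\mu_+).$$

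They have the same mass, which is at most $1$. Put the missing mass at $\zeta=0$ in both. The resulting populations are admissible for $I_0$ and $I_\theta$, respectively. They are supported on $\mathcal B$ and have equal moments up to degree $D_2$.

**Step 5: The remaining moments are invisible.** Relative to the uniform law on pairs $(j,a)$, a trajectory of policy $\zeta\in\mathcal B$ has density $1+\psi_\zeta$. Here $\psi_\zeta$ is linear in $\zeta$, has mean zero, and satisfies $|\psi_\zeta|\le b$. A record of $m$ trajectories $y_1,\dots,y_m$ has density

$$\sum_{I\subseteq\{1,\dots,m\}}\ \prod_{i\in I}\psi_\zeta(y_i).$$

Integrate this against the difference of the two populations. The terms with $|I|\le D_2$ vanish. The others are mutually orthogonal, with $L^2$ norms at most $2b^{|I|}$. The squared $L^2$ norm of the difference of densities is therefore at most

$$4\sum_{j>D_2}\binom mjb^{2j}\le4\sum_{j>D_2}\Big(\frac{emb^2}j\Big)^j\le4\sum_{j>D_2}e^{-2j}\le e^{-2D_2}.$$

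If $D_2=m$, the difference is zero. Otherwise $D_2\ge\log2k$, and the laws of $k$ records are within total variation $ke^{-D_2}/2\le1/4$.

**Step 6: Conclusion.** The claim in Step 1 gives

$$\varepsilon\ge\frac{\tau\beta}8\ge\frac{cD_1}{\sqrt{mD_2}\,(1+D_1/d')^2}.\tag{7}$$

If $\Lambda=m$, then $D_1=D_2=m$. For small $\varepsilon_0$, (7) then gives $m\ge cd/\sqrt\varepsilon\ge cd\log(1/\varepsilon)$. If $\Lambda<m$, then (6) gives the same lower bound on $\Lambda$. This proves the first inequality of the theorem.

In particular $D_1\ge cd$, so $1+D_1/d'\le CD_1/d$. Substituting in (7) gives $\Lambda\sqrt{mL}\ge cd^2/\varepsilon$.

The instances have at most $d'M+1$ constraints. This is $O(d/\sqrt\varepsilon)$ in Step 2, and $O(d+\Lambda)=O(d/\sqrt\varepsilon)$ in Steps 3–5. ∎

### A.6 Implementation

*Proof of Proposition 2.* For $\lambda\ne0$, put $w=\lambda/\|\lambda\|_*$. For $\lambda=0$, put $w=0$. Scan a grid of levels in $[-2,1]$ with spacing at most $\Delta/2$, and let $z(\lambda)$ be the retained point with the largest value of $w\cdot z$. The proof of Theorem 2 shows that such a point exists and that $w\cdot z(\lambda)\ge q_\alpha(w)-\Delta-\rho$.

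In round $j$, let $\pi_j$ be optimal for the reward $r-\lambda_j\cdot\mathbf f$, and let $z_j=z(\lambda_j)$. Update $\lambda_j$ by projected online gradient ascent on $\{\|\lambda\|_*\le1/\varepsilon'\}$, with the concave payoffs

$$u_j(\lambda)=\lambda\cdot(\mathbf f(\pi_j)-z_j)-b\|\lambda\|_*.$$

Their supergradients have norm at most $4$. In John position, the product of the Euclidean diameter and the Euclidean gradient bound is $O(\sqrt d/\varepsilon')$. The average regret after $J$ rounds is at most a constant times this product divided by $\sqrt J$ (Zinkevich, 2003). It is therefore at most $\varepsilon'$ for some $J=O(d/\varepsilon'^4)$.

Let $\bar\pi$ be the uniform mixture of the $\pi_j$, and let $\bar z\in\hat{\mathcal S}$ be the average of the $z_j$. Return $\bar\pi$ if $\|\mathbf f(\bar\pi)-\bar z\|\le b+2\varepsilon'$, and abstain otherwise. Safety follows from Theorem 1.

Suppose $\pi^\circ$ exists. Then $\lambda_j\cdot(\mathbf f(\pi^\circ)-z_j)\le b\|\lambda_j\|_*$. Optimality of $\pi_j$ gives $V_r(\pi_j)\ge V_r(\pi^\circ)+u_j(\lambda_j)$. Averaging and using the regret bound,

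$$V_r(\bar\pi)\ge V_r(\pi^\circ)-\varepsilon'+\frac1{\varepsilon'}\big(\|\mathbf f(\bar\pi)-\bar z\|-b\big)_+.$$

This proves the bound on the return. Since returns lie in $[0,1]$, it also shows that the algorithm does not abstain. ∎

### A.7 Convex Support Estimation

*Proof of Theorem 5.* Rescale so that $R=1$. In this proof, constants may depend on $d$ and $\sigma$, and $k$ is large. Use the Euclidean norm, let $\nu$ be uniform on $K$, and set $N=1$ and $g=\lfloor\log k/(4\log\log k)\rfloor$.

For a multi-index $l$, define $H_l(y)=\mathbb E(y+i\sigma\chi')^l$, where $\chi'$ is a standard Gaussian vector. The coordinates of $\chi+i\chi'$ are independent and rotation invariant in $\mathbb C$, so $\mathbb E[H_l(Y)\mid X]=X^l$. For $|l|\le g$, Jensen's inequality and Gaussian moment bounds give $\mathbb EH_l(Y)^2\le(Cg)^g$.

The polynomial $p(v(x))$ and the coordinates of $p(v(x))x$ have degree at most $g$. Their coefficients are bounded by $C^g$, uniformly in $(w,t)$. Define $\hat Q$ and $\hat Z$ by replacing each monomial $x^l$ with $\frac1k\sum_iH_l(Y_i)$, and build $\hat{\mathcal S}$ as before.

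Let $\rho$ now denote the smallest number for which (3) holds. There are at most $(g+1)^d$ monomials, so

$$\mathbb E\rho\le(Cg)^g/\sqrt k\le k^{-1/4}.$$

The proofs of Theorem 1 and of the first claim of Theorem 2 use the data only through (3). They therefore apply with $\mathcal F=K$ whenever $\rho\le1$.

Shrink $K$ by the factor $g^{-2}$ towards a maximizer of $w\cdot x$. This shows that, for $\alpha=g^{-2d}$,

$$q_\alpha(w)\ge\max_{x\in K}w\cdot x-2g^{-2}.$$

For this $\alpha$, the hypotheses of Theorem 2 hold and $\Delta=O(\log^2g/g^2)$. On the event $\rho\le1$, we obtain

$$d_{\mathrm H}(\hat{\mathcal S},K)\le2g^{-2}+\Delta+\rho.$$

Let $\hat K$ be the closure of $\hat{\mathcal S}$ if this is nonempty and lies in the ball of radius $2$. Otherwise let $\hat K=\{0\}$. The second case does not occur when $\rho\le1$, and the error is always at most $3$. Since $\Pr(\rho>1)\le k^{-1/4}$, the risk is

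$$O\Big(\frac{\log^2g}{g^2}+k^{-1/4}\Big)=O\Big(\frac{(\log\log k)^4}{(\log k)^2}\Big).\qquad∎$$
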